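# A Short Proof of the Membership Privacy Separation between One- and Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit *confidence collapse*: on nearly orthogonal data, every KKT point of the max-margin problem for a two-layer ReLU network gives all training samples the same margin. This theorem is the core of a known separation law of membership privacy between one- and two-layer networks. We prove it by summing a single inequality, first over neurons and then over samples. The proof does not split neurons by sign or samples by label, and it selects no extremal sample. It also gives more. If $q$ is the least squared norm and $p$ bounds the inner products, the hypothesis $n<\min\{d,q/(3p)\}$ relaxes to $(2n-3)p\le q$, and the factor $2n-3$ is optimal. For one-layer networks, a four-point identity replaces the KKT analysis.

## 1 Introduction

A membership inference attack tries to tell from a trained model whether a given sample belonged to the training set (Shokri et al., 2017). Often the model's confidence score is enough (Salem et al., 2019). The paper *A Separation Law of Membership Privacy between One- and Two-Layer Networks* (Anonymous), which we call **[SL]**, identifies a setting in which such an attack is perfect against two-layer ReLU networks but can fail against linear models.

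The difficult part of [SL] is its Theorem 1, which says that the two-layer network has one absolute score on the whole training set. In this work we give a short and complete proof of that theorem, and then derive the rest of the separation law. Theorems 1–3 and Proposition 1 are numbered as in [SL], and no result of [SL] is assumed.

### 1.1 Main Results

**Threat model.** As in [SL], the attacker sees the score $\Phi(\boldsymbol x_0)$ of one known member and the score $\Phi(\boldsymbol x)$ of a target. It declares the target a member when $|\Phi(\boldsymbol x)|$ lies in an interval of its choice. Non-members are drawn from a distribution $\mathcal D$. An attacker that accepts every member must accept all of the following set.

**Definition 1** (privacy-preservation region, [SL]). *For a training set $\mathbf X$, let $\gamma$ and $\Gamma$ be the least and greatest values of $|\Phi|$ on $\mathbf X$. Put $R(\mathbf X,\Phi):=\{\boldsymbol x\in\mathbb R^d:\gamma\le|\Phi(\boldsymbol x)|\le\Gamma\}$.*

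**Theorems 1–3** (informal). *Let $\mathcal D$ be continuous with support $\mathbb R^d$, and let $\Phi$ be given by a KKT point of the max-margin problem. a) For two-layer ReLU networks, every nearly orthogonal training set has $\gamma=\Gamma$ and $\Pr_{\mathcal D}(R(\mathbf X,\Phi))=0$. b) For one-layer networks, some such training set has $\Gamma\ge3\gamma$ and $\Pr_{\mathcal D}(R(\mathbf X,\Phi))>0$.*

### 1.2 Analytical Techniques

**Two-layer ReLU networks.** Stationarity writes each neuron as a combination of the samples. The proof in [SL] adds up the coefficients separately over positive and negative neurons and picks the sample with the largest total. It then derives two different contradictions, according to the label of that sample. One of the two needs a separate estimate for each sign of neuron.

We estimate the *absolute error* between a neuron's contribution to a margin and its diagonal term. This estimate sees neither signs nor labels. Let $M$ be the sum of all coefficients. A sample off the margin forces $1<pM$. Each sample then carries less than a fraction $2p/(q+p)$ of $M$, and these fractions cannot add up to one.

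**One-layer networks.** An affine function has the same sum on every pair $\{\boldsymbol x,-\boldsymbol x\}$. Two such pairs with suitable labels rule out collapse, however the model was trained.

## 2 Related Works

**Equal margins on nearly orthogonal data.** Apart from [SL], the closest work is Vardi et al. (2022, Section 5.3 and Lemma C.1). They prove that all margins equal 1 for ReLU networks with biases and inputs on a sphere, by the sign-splitting extremal argument described above. We keep two ideas from that argument: a sample's coefficients should be summed over neurons, and a slack constraint forces the other coefficients to be too large. Frei et al. (2023) prove equal margins for leaky ReLU networks by bounding every multiplier from both sides. Melamed et al. (2025) bound sign-separated coefficient sums at approximate KKT points. Kou et al. (2023) obtain asymptotically equal normalized margins by following gradient descent. They approximate each half of the network by summed coefficients, in an estimate related to our Eq. 6, and combine it with a balance lemma for the coefficients. Our proof needs no such balance.

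**Provable membership inference.** Smorodinsky et al. (2026) show that, for high-dimensional random data, members lie on the margin while fresh samples have much smaller scores. Their near-orthogonality assumption is asymptotic, of the form $np=o(q)$.

**Coherence bounds for linear models.** Hsu et al. (2021) study when every sample is a support vector of a linear classifier. Bounding off-diagonal terms by the coherence times an $\ell_1$ norm is standard in sparse recovery, where it leads to the threshold $1/(2s-1)$ for supports of size $s$ (Fuchs, 2004; Tropp, 2004). Our constant is this threshold at $s=n-1$. Our extremal example uses an equiangular Gram matrix, as tightness examples in that literature do (e.g., Herzet et al., 2013). Our contribution is to show that this linear calculation passes through a ReLU layer without loss.

## 3 Preliminaries

**Notations and problem settings.** The training set is $\{(\boldsymbol x_i,y_i)\}_{i=1}^n\subseteq\mathbb R^d\times\{-1,1\}$, with inputs $\mathbf X$. Define

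$$p:=\max_{i,s:\ \boldsymbol x_s\ne\pm\boldsymbol x_i}|\boldsymbol x_i^T\boldsymbol x_s|,\qquad q:=\min_i\|\boldsymbol x_i\|_2^2 .$$

An empty maximum is $0$, and $q/(3p)$ is read as $\infty$ when $p=0$. Repeated and antipodal inputs are allowed, and such pairs do not count towards $p$. With $\sigma(t)=\max\{t,0\}$, a two-layer network of any width $k$ is

$$\Phi(\boldsymbol x)=\Phi(\boldsymbol x;\boldsymbol\theta)=\sum_{j=1}^k v_j\,\sigma(\boldsymbol w_j^T\boldsymbol x). \tag{1}$$

A one-layer network is $\Phi(\boldsymbol x)=\boldsymbol w^T\boldsymbol x+b$. We call $\mathcal D$ *continuous* if it gives mass zero to every affine hyperplane. This is the property used in [SL], and every distribution with a density has it.

**Definition 2** (confidence collapse, [SL]). *A network collapses on $\mathbf X$ if $|\Phi|$ is a positive constant on $\mathbf X$.*

**KKT points.** The max-margin problem is

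$$\min_{\boldsymbol\theta}\tfrac12\|\boldsymbol\theta\|_2^2\quad\text{s.t.}\quad y_i\Phi(\boldsymbol x_i;\boldsymbol\theta)\ge1\quad\forall i\in[n]. \tag{2}$$

By definition, a KKT point is feasible and has multipliers $\lambda_i\ge0$ that satisfy stationarity and vanish unless $y_i\Phi(\boldsymbol x_i)=1$. For Eq. 1, stationarity in $\boldsymbol w_j$ reads

$$\boldsymbol w_j=v_j\sum_{i=1}^n\lambda_i\sigma'_{ij}\,y_i\boldsymbol x_i. \tag{3}$$

Here $\sigma'_{ij}$ is $1$ if $\boldsymbol w_j^T\boldsymbol x_i>0$, is $0$ if $\boldsymbol w_j^T\boldsymbol x_i<0$, and lies in $[0,1]$ otherwise. This covers both the Clarke subdifferential and the convention $\sigma'(0)=0$ of [SL]. Appendix B shows that the wider range is needed.

**Gradient flow on homogeneous networks.** Consider gradient flow on $L(\boldsymbol\theta)=\sum_i\ell(y_i\Phi(\boldsymbol x_i;\boldsymbol\theta))$ for either architecture, where $\ell(t)=e^{-t}$ or $\ell(t)=\log(1+e^{-t})$. If $L(\boldsymbol\theta(t_0))<\ell(0)$ at some time $t_0$, then $\boldsymbol\theta(t)/\|\boldsymbol\theta(t)\|_2$ converges, and a positive multiple of the limit is a KKT point of Eq. 2 (Lyu & Li, 2020; Ji & Telgarsky, 2020). Positive rescaling of $\boldsymbol\theta$ affects neither collapse nor $R(\mathbf X,\Phi)$. As in [SL], this is how theorems about KKT points become statements about the limit of training. The proofs below do not use it.

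## 4 Two-Layer Networks Leak Membership Privacy

We first prove collapse, and then show that a collapsed network has a privacy-preservation region of mass zero.

### 4.1 Confidence Collapse at Every KKT Point

**Theorem 1.** *Let $\Phi$ be a two-layer ReLU network at a KKT point of Eq. 2. If $(2n-3)p\le q$, and in particular if $n<\min\{d,\frac q{3p}\}$, then*

$$y_i\Phi(\boldsymbol x_i)=1\qquad\forall i\in[n].$$

There is no condition on the dimension, the width, the labels or the ratio of the norms. Hidden biases are covered by applying the theorem to the inputs $[\boldsymbol x_i,1]$. This recovers the equal-margin lemma of Vardi et al. (2022), whose hypothesis gives $3np\le q$ for those inputs.

#### 4.1.1 Padding and the optimal constant

The padding result of [SL] is an immediate consequence.

**Proposition 1.** *For any training set, let $p':=\max_{i,s}|\boldsymbol x_i^T\boldsymbol x_s|$, and let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^n$ be orthogonal with squared norms $3np'$. At every KKT point for the padded samples $([\boldsymbol x_i,\mathbf a_i],y_i)$, the two-layer network satisfies $y_i\Phi([\boldsymbol x_i,\mathbf a_i])=1$ for all $i$.*

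The factor $2n-3$ in Theorem 1 cannot be lowered. The following example is verified in Appendix A and is not needed for the separation law.

**Proposition 2.** *Let $d\ge n\ge3$, $p>0$ and $(n-1)p<q<(2n-3)p$. Some training set with these parameters has a two-layer KKT point that does not collapse.*

#### 4.1.2 Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Multiply Eq. 3 by $v_j$ and put $a_{ij}:=\lambda_iv_j^2\sigma'_{ij}\ge0$. Then

$$v_j\boldsymbol w_j=\sum_i a_{ij}\,y_i\boldsymbol x_i,\qquad a_{ij}>0\ \Longrightarrow\ y_i\Phi(\boldsymbol x_i)=1\ \text{ and }\ \boldsymbol w_j^T\boldsymbol x_i\ge0. \tag{4}$$

**Step 1. Collect like terms.** By feasibility, equal inputs have equal labels. Merge them and add their coefficients, which keeps $p,q$ and does not increase $n$. If $\boldsymbol x_s=-\boldsymbol x_i$ and $a_{ij},a_{sj}>0$, then $y_s\boldsymbol x_s=\pm y_i\boldsymbol x_i$, so the two terms combine into a nonnegative multiple of one of them. Both operations preserve Eq. 4. We may thus assume that the inputs are distinct and that no neuron has positive coefficients on two antipodal inputs.

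**Step 2. Estimate one neuron.** For all $i$ and $j$,

$$\Big|\,y_iv_j\sigma(\boldsymbol w_j^T\boldsymbol x_i)-a_{ij}\|\boldsymbol x_i\|_2^2\,\Big|\le p\sum_{s\ne i}a_{sj}. \tag{5}$$

Indeed, the left side is zero unless $\boldsymbol w_j^T\boldsymbol x_i>0$ or $a_{ij}>0$. By Eq. 4 and Step 1, either condition implies that $\sigma(\boldsymbol w_j^T\boldsymbol x_i)=\boldsymbol w_j^T\boldsymbol x_i$ and that $-\boldsymbol x_i$, if it is an input, has coefficient zero in neuron $j$. The inner product of Eq. 4 with $y_i\boldsymbol x_i$ then gives Eq. 5.

**Step 3. Sum.** Let $m_i:=\sum_ja_{ij}$ and $M:=\sum_im_i$. Summing Eq. 5 over $j$ gives

$$\big|\,y_i\Phi(\boldsymbol x_i)-m_i\|\boldsymbol x_i\|_2^2\,\big|\le p\,(M-m_i). \tag{6}$$

Suppose that $y_l\Phi(\boldsymbol x_l)>1$ for some $l$. Then $m_l=0$ by Eq. 4, so Eq. 6 gives $1<pM$. Every sample with $m_i>0$ has margin $1$, so Eq. 6 also gives

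$$(q+p)\,m_i\le1+pM<2pM .$$

There is at least one such sample, since $M>0$, and there are at most $n-1$. Summing over them yields $(q+p)M<2(n-1)pM$. Hence $q<(2n-3)p$, contrary to the hypothesis. $\square$

**Proof of Proposition 1.** Padding leaves the inner products between different samples unchanged and adds $3np'$ to each squared norm. The padded set therefore has $p\le p'$ and $q\ge3np'$, so Theorem 1 applies. $\square$

### 4.2 From Collapse to Membership Inference

**Theorem 2.** *If a two-layer ReLU network $\Phi$ collapses on $\mathbf X$ and $\mathcal D$ is continuous, then $\Pr_{\mathcal D}(R(\mathbf X,\Phi))=0$.*

Under the hypothesis of Theorem 1, the test $|\Phi(\boldsymbol x)|=|\Phi(\boldsymbol x_0)|$ therefore accepts all members, and almost surely rejects all of any finite set of draws from $\mathcal D$. Its precision and recall are both $1$. This is part a) of the separation law. The proof is the hyperplane argument of [SL].

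**Proof.** Here $R(\mathbf X,\Phi)=\{\boldsymbol x:\Phi(\boldsymbol x)=\pm\gamma\}$ with $\gamma>0$. A point of this set whose active neurons form $T\subseteq[k]$ satisfies $\big(\sum_{j\in T}v_j\boldsymbol w_j\big)^T\boldsymbol x=\pm\gamma$. Each of these finitely many equations defines a hyperplane or the empty set. $\square$

## 5 One-Layer Networks Can Leak Less

Part b) holds for every affine classifier of a suitable training set.

**Theorem 3.** *For every $d>4$ there is a linearly separable training set of unit vectors, with $n<\min\{d,\frac q{3p}\}$, that has the following property. Every $\Phi(\boldsymbol x)=\boldsymbol w^T\boldsymbol x+b$ with $y_i\Phi(\boldsymbol x_i)>0$ for all $i$, including the KKT point of Eq. 2, satisfies $\Gamma\ge3\gamma>0$. Thus $\Phi$ does not collapse, and $\Pr_{\mathcal D}(R(\mathbf X,\Phi))>0$ whenever $\mathcal D$ has support $\mathbb R^d$.*

An attacker with recall $1$ therefore accepts a non-member with positive probability. The example of [SL] has four points, two of them antipodal. Making the other two antipodal as well removes the need for multipliers.

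**Proof.** Take unit vectors $\boldsymbol e,\boldsymbol z$ with $\boldsymbol e^T\boldsymbol z=\epsilon\in[0,\frac1{12})$. Give $\boldsymbol e,-\boldsymbol e,\boldsymbol z$ the label $+1$ and $-\boldsymbol z$ the label $-1$. Then $n=4$, $q=1$ and $p=\epsilon$, so the size condition holds. The function $2\boldsymbol z^T\boldsymbol x+1$ separates the data.

Every affine $\Phi$ satisfies $\Phi(\boldsymbol z)+\Phi(-\boldsymbol z)=\Phi(\boldsymbol e)+\Phi(-\boldsymbol e)$. If its signs agree with the labels, then

$$\Gamma\ge\Phi(\boldsymbol z)=|\Phi(\boldsymbol e)|+|\Phi(-\boldsymbol e)|+|\Phi(-\boldsymbol z)|\ge3\gamma>0 .$$

Since $\Phi$ is not constant, $\{\boldsymbol x:\gamma<\Phi(\boldsymbol x)<3\gamma\}$ is a nonempty open subset of $R(\mathbf X,\Phi)$. It has positive mass because $\mathcal D$ has full support. $\square$

The two-layer problem on this training set does have KKT points, so the comparison is not vacuous. For $\epsilon=0$, take $k=4$, $\boldsymbol w_j=\boldsymbol x_j$, $v_j=y_j$, $\lambda_i=1$ and $\sigma'_{ij}=\mathbb I(i=j)$.

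## 6 Discussions and Conclusion

**Limitation.** Like the theorems of [SL], ours concern binary classification and exact KKT points. They describe the limiting direction of gradient flow, and do not assert exact collapse after finitely many steps. The optimality in Proposition 2 is a worst-case statement over all labelings and KKT points, and its example uses a single label. Collapse may persist well beyond that threshold on typical data.

Confidence collapse follows from one estimate, Eq. 5, and two summations. The argument uses only feasibility and the representation in Eq. 4, so it also applies when the second layer is fixed. With the hyperplane argument and the four-point identity, it gives the whole separation law.

## References

Anonymous. A separation law of membership privacy between one- and two-layer networks. Manuscript under double-blind review. Cited as [SL].

Spencer Frei, Gal Vardi, Peter L. Bartlett, Nathan Srebro, and Wei Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. In *ICLR*, 2023. arXiv:2210.07082.

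Jean-Jacques Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Transactions on Information Theory*, 50(6), 2004.

Cédric Herzet, Charles Soussen, Jérôme Idier, and Rémi Gribonval. Exact recovery conditions for sparse representations with partial support information. arXiv:1305.4008, 2013.

Daniel Hsu, Vidya Muthukumar, and Ji Xu. On the proliferation of support vectors in high dimensions. In *AISTATS*, 2021. arXiv:2009.10670.

Ziwei Ji and Matus Telgarsky. Directional convergence and alignment in deep learning. In *NeurIPS*, 2020.

Yiwen Kou, Zixiang Chen, and Quanquan Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. In *NeurIPS*, 2023. arXiv:2310.18935.

Kaifeng Lyu and Jian Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.

Odelia Melamed, Gilad Yehudai, and Gal Vardi. Provable unlearning with gradient ascent on two-layer ReLU neural networks. arXiv:2510.14844, 2025.

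Ahmed Salem, Yang Zhang, Mathias Humbert, et al. ML-Leaks: Model and data independent membership inference attacks and defenses on machine learning models. In *NDSS*, 2019.

Reza Shokri, Marco Stronati, Congzheng Song, and Vitaly Shmatikov. Membership inference attacks against machine learning models. In *IEEE Symposium on Security and Privacy*, 2017.

Guy Smorodinsky, Gal Vardi, and Itay Safran. Provable privacy attacks on trained shallow neural networks. *Transactions on Machine Learning Research*, 2026. arXiv:2410.07632.

Joel A. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50(10), 2004.

Gal Vardi, Gilad Yehudai, and Ohad Shamir. Gradient methods provably converge to non-robust networks. In *NeurIPS*, 2022. arXiv:2202.04347.

## A Proof of Proposition 2

Let $\boldsymbol\xi=(1,\dots,1,-1)^T\in\mathbb R^n$ and $\mathbf G=(q+p)\mathbf I-p\,\boldsymbol\xi\boldsymbol\xi^T$. Its eigenvalues $q+p$ and $q-(n-1)p$ are positive, so it is the Gram matrix of linearly independent vectors $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$. These vectors have the prescribed $p$ and $q$. Label them all $+1$.

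Put $c:=q-(n-2)p>0$ and $\boldsymbol u:=c^{-1}\sum_{i<n}\boldsymbol x_i$. Then

$$\boldsymbol u^T\boldsymbol x_i=1\quad(i<n),\qquad \boldsymbol u^T\boldsymbol x_n=\frac{(n-1)p}{c}>1 .$$

Take one neuron with $v=\|\boldsymbol u\|_2^{1/2}$ and $\boldsymbol w=\boldsymbol u/v$. It is active on every sample and $\Phi(\boldsymbol x_i)=\boldsymbol u^T\boldsymbol x_i$, so the network is feasible and does not collapse. The multipliers $\lambda_i=1/(cv^2)$ for $i<n$ and $\lambda_n=0$ satisfy complementary slackness. Stationarity holds in both layers, because

$$v\sum_i\lambda_i\boldsymbol x_i=\frac{\boldsymbol u}{v}=\boldsymbol w,\qquad \sum_i\lambda_i\sigma(\boldsymbol w^T\boldsymbol x_i)=\frac{\|\boldsymbol u\|_2^2}{v^3}=v. \qquad\square$$

## B The Slope of the ReLU at Zero

The convention $\sigma'(0)=0$ can exclude every KKT point. Take unit inputs with $\boldsymbol x_1^T\boldsymbol x_2=\epsilon\in(0,1)$ and labels $y_1=1$, $y_2=-1$. Suppose that a feasible network satisfies Eq. 3 with $\sigma'_{ij}=\mathbb I(\boldsymbol w_j^T\boldsymbol x_i>0)$.

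Some neuron with $v_j>0$ is active on $\boldsymbol x_1$. It is also active on $\boldsymbol x_2$, since otherwise Eq. 3 makes $\boldsymbol w_j$ a positive multiple of $\boldsymbol x_1$, which has positive inner product with $\boldsymbol x_2$. Hence $0<\boldsymbol w_j^T\boldsymbol x_2=v_j(\epsilon\lambda_1-\lambda_2)$, so $\epsilon\lambda_1>\lambda_2$. A negative neuron active on $\boldsymbol x_2$ likewise gives $\epsilon\lambda_2>\lambda_1$. The two inequalities are incompatible.

To describe the limits of gradient flow, Theorem 1 must therefore allow other slopes at zero, as the proof in Section 4.1.2 does.
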